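\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\viol}{viol}

\begin{document}

\title{On the random lifts of a random K-satisfiability problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The cavity equations of a given instance see only the infinite tree that covers it, and the random lifts of the instance are the natural finite models of that tree. We prove that a random K-sat formula and its random $n$-fold lifts have asymptotically the same free energy and the same ground state energy per variable, uniformly in $n$, for every $K\ge3$ and every density. In particular they have the same satisfiability threshold. The equality of the free energies holds for every model with finite spins and bounded local interactions on a bounded-degree configuration model, with no convexity or replica symmetry assumption. The common value is given by a variational formula on the infinite random tree. For deterministic instances that converge locally to the random tree, lifts of diverging degree have at least this free energy, and we characterize when equality holds for all models.
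\end{abstract}

\section{Introduction}

The threshold predicted by survey propagation \cite{MPZ} for the random K-satisfiability problem has been established for large $K$ \cite{DSS} and, in a recent preprint, for all $K\ge 3$ \cite{AV}. The M\'ezard--Parisi formula for the free energy is also known (see \cite{Pan}). These results concern the ensemble, whereas the cavity method is also applied to a given instance. To understand this use, Parisi \cite{Par} considered three objects: the instance, the infinite tree that covers it, and the infinite random tree. He proposed that they become equivalent for large random instances, and he formulated conjectures to this effect for the solution of the survey equations in its stable range.

Here we prove the equivalence for the thermodynamics, at all densities and temperatures. A tree is dominated by its boundary, so it has to be closed before it has a free energy. The unbiased way to close the tree of an instance is a random $n$-fold lift \cite{AL}, known in physics as the $M$-layer construction \cite{Alt,Lel}. A lift has the same infinite tree as the instance, and every solution of the belief or survey equations of the instance solves those of the lift. A method based on these equations therefore gives one answer for both systems. The question is whether the true answers agree.

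A solution of a formula lifts to a solution, but a lift has more freedom. It can use fractional assignments tailored to the instance, and every formula even has a satisfiable two-fold lift. Vontobel \cite{Von} identified the \emph{annealed} free energy of large lifts with the Bethe approximation. Ruozzi \cite{Ruo} bounded the partition function of a lift by that of the base for log-supermodular models, and moment methods have been applied to colourings of lifts of complete graphs \cite{NP}. For fully connected spin glasses the closest analogue is the generalized TAP representation \cite{CPS}. We know of no exact comparison for a frustrated diluted model in its glassy phase. The interpolation method \cite{FL,BGT} does not apply directly, because a lift is a non-convex system with one species for each variable of the instance.

We use the annealed entropy of \cite{Bow,BC}, the entropy inequalities of \cite{BS1,BS2}, and the second moment method in the form of \cite{BBS,Shr}. The main step is an inequality on the infinite tree. It combines entropy along a random order \cite{Kie,AP} with the shift argument for spatially coupled codes \cite{KRU,KYMP}. The case $n=1$, which we need along the way, gives the existence of the limit free energy without convexity, of the kind conjectured in \cite{HLS,BBS}. Our subject is the fact that this limit does not depend on $n$.

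Section 2 describes the instances and recalls the first moment computation. Section 3 introduces the infinite tree and states three theorems. Section 4 proves two inequalities on the tree, and section 5 derives the theorems from them. Some conclusions follow.

\section{Instances and their annealed entropy}

\subsection{The random K-sat problem and its lifts}

A random formula $\Phi_N$ has $N$ variables and $\lfloor\alpha N\rfloor$ clauses with $K$ slots each. The variable and the sign in each slot are independent and uniform. We write $\viol(\Phi)$ for the least number of violated clauses, and $Z_\beta(\Phi)$ for the partition function in which each violated clause has weight $e^{-\beta}$.

An $n$-lift has $n$ copies of each variable and of each clause. For every slot, a permutation of $\{1,\dots,n\}$ matches the copies of the clause with the copies of the variable, and the signs are kept. In the \emph{random} lift $\Phi^{(n)}$ these permutations are independent and uniform.

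We need two known facts, and only for Theorem \ref{t3}. First, $\viol(\Phi_N)/N$ converges in probability to a constant $e(\alpha)$ \cite{BGT}. Second, for $K\ge3$ there is $\alpha_c$ such that $\Phi_N$ is satisfiable with high probability when $\alpha<\alpha_c$, while $e(\alpha)>0$ when $\alpha>\alpha_c$. This is Theorem 1.1 of \cite{Pan}, which builds on work of Carenini and of OpenAI.

\subsection{A general ensemble}

A \emph{cell} has $d=2r$ ports, numbered $1,\dots,d$. Each port has a colour and a side (left or right), which together form its \emph{class}. Each colour has as many left ports as right ports. An \emph{instance} $G$ consists of $|G|=N$ copies of the cell and, for each colour, a bijection between all the left ports and all the right ports of that colour. The matched pairs are the edges. In the random instance the bijections are independent and uniform. The random lift $G^{(n)}$ is defined as above, with one permutation for each edge, and it is again an instance.

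A random factor graph with bounded degrees, in fixed rational proportions, is of this form. We put a representative sample of variables and constraints in one cell, with the occurrences of the variables on the left and the slots of the constraints on the right. The cell is fixed until section \ref{sksat}.

\subsection{The first moment}

A \emph{star} $s$ is an element of a finite set equipped with maps $\tau_1,\dots,\tau_d$ into a finite set of \emph{types}. A labelling of the cells by stars is \emph{consistent} if the two ports of every edge have the same type. A tuple of stars is a star, whose types are the tuples of types.

The law of a star is \emph{balanced} if, for each colour, the average law of $\tau_i(s)$ is the same over the left ports and over the right ports. Let $H(\tau)$ be the entropy of the type at a uniform left port, conditional on the colour of that port. For a balanced law $p$ of $s$ we put
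\begin{equation}
F(p)=F(s)=H(s)-rH(\tau).
\end{equation}
Suppose $Np$ has integer entries. There are $e^{NH(s)+O(\log N)}$ labellings with empirical law $p$. Each is consistent with a probability that is a product of inverse multinomial coefficients, equal to $e^{-rNH(\tau)+O(\log N)}$. So, on the random instance,
\begin{equation}\label{first}
\E\,\#\{\text{consistent labellings with empirical law }p\}=e^{NF(p)+O(\log N)}.
\end{equation}
Rational laws are dense among the balanced laws with a given support, so (\ref{first}) has the following consequence.

\begin{lemma}\label{mono}
Let $s'$ be a function of $s$, whose type at a port is a function of the colour and of the type of $s$ there. Suppose that on every instance with $N$ cells the induced map on consistent labellings is at most $a^N$-to-one. Then $F(s)\le F(s')+\log a$.
\end{lemma}

\section{The infinite tree and three theorems}

\subsection{The infinite tree}

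Let $\sigma$ label the cells of $G$ by letters of a finite alphabet $A$. The non-backtracking walks from a cell form the infinite rooted tree of \cite{Par}. It carries the port numbers, which we call its \emph{shape} $S$, and the labels. Let $L(G,\sigma)$ be the law of this labelled tree when the root $o$ is uniform.

Cutting the edge at port $i$ of the root leaves two \emph{branches}: $x_i$, which lies beyond the edge, and
\[
\bar x_i=\bigl(i,\sigma_o,(x_l)_{l\ne i}\bigr),
\]
which contains the root. The class of a branch is that of the port by which it is attached. A law $\mu$ on labelled trees is \emph{invariant} if $(x_J,\bar x_J)$ and $(\bar x_J,x_J)$ have the same law for a uniform port $J$. The invariant laws form a weakly compact set $\cM$, which contains every $L(G,\sigma)$.

In the \emph{infinite random tree} each port is joined to an independent uniform port of the opposite class. Let $\cM_0\subset\cM$ be the set of laws with this shape. A sequence $G_N$, with $|G_N|=N$, is \emph{tree-like} if it converges locally to the infinite random tree. In particular only $o(N)$ of its cells lie on cycles of any given length. As is well known, random instances are almost surely tree-like. Lifts of a tree-like sequence have the same local limit.

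A \emph{model} is an alphabet $A$ with a continuous function $\Psi$ on $\cM$. We put
\[
Z(G)=\sum_\sigma e^{|G|\Psi(L(G,\sigma))},\qquad
\phi_n(G)=\frac{\E\log Z(G^{(n)})}{n|G|},\qquad
\phi_n^{\rm ann}(G)=\frac{\log\E Z(G^{(n)})}{n|G|},
\]
where the expectations are over the lift alone. Thus $\phi_1(G)$ is the free energy of $G$. Bounded local interactions correspond to linear functions $\Psi$.

\subsection{Entropy and complexity}

Let $x^R$ denote the first $R$ generations of a branch. The \emph{star of depth} $R\ge1$ is $s^R=(\sigma_o,x_1^R,\dots,x_d^R)$. Its type $\tau^R$ at port $i$ is the pair formed by $x_i^R$ and $\bar x_i^R$, with the left branch first. By induction on the generation, the consistent labellings of an instance by such stars are exactly those that come from labellings $\sigma$. Let $F_R(\mu)=F(s^R)$. By Lemma \ref{mono} this is non-increasing in $R$, and
\[
f(\mu)=\lim_{R\to\infty}F_R(\mu)\le\log|A|
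\]
is the annealed entropy of \cite{Bow,BC}.

Now give each cell $v$ an independent noise $\omega_v$, uniform on a finite set. A \emph{rule} $g$ assigns to each edge a type in a finite set, as a function of the shape, the labels and the noise within a bounded distance. For example, one may run finitely many steps of a message passing algorithm and round the result. The \emph{complexity} of the rule is
\begin{equation}
\Sigma(g,\mu)=H(\tau_1,\dots,\tau_d\mid\omega_o)-rH(\tau),
\end{equation}
where $\tau_1,\dots,\tau_d$ are the types at the root. We put $\kappa(\mu)=\sup_g\,[-\Sigma(g,\mu)]\ge0$, and we call $\mu$ \emph{admissible} if $\kappa(\mu)=0$. Each complexity is continuous in $\mu$, so the admissible laws form a closed set. The noiseless rule $\tau^R$ has complexity $F_R$, so $f\ge-\kappa$. We define
\begin{align*}
\phi_*&=\max\{f(\mu)+\Psi(\mu):\ \mu\in\cM_0,\ \mu\text{ admissible}\},\\
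\phi_B&=\max\{f(\mu)+\Psi(\mu):\ \mu\in\cM_0\}.
\end{align*}
Both quantities refer only to the infinite random tree.

\subsection{Three theorems}

Call a tree-like sequence \emph{ordinary} if every limit point of $L(G_N,\sigma_N)$ is admissible, for every finite alphabet and every choice of labellings $\sigma_N$.

\begin{theorem}\label{t1}
The sequence of random instances $G_N$ is almost surely ordinary. For every model, almost surely,
\[
\lim_{N\to\infty}\ \sup_{n\ge1}\ |\phi_n(G_N)-\phi_*|=0.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $G_N$ be any deterministic tree-like sequence, and let $n=n_N\to\infty$ at any speed.
\begin{enumerate}
\item[(a)] For every model, $\liminf\phi_n(G_N)\ge\phi_*$.
\item[(b)] We have $\phi_n(G_N)\to\phi_*$ for every model if and only if $G_N$ is ordinary.
\item[(c)] If $G_N$ is ordinary, then $\phi_n^{\rm ann}(G_N)\to\phi_B$ for every model.
\end{enumerate}
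\end{theorem}

\begin{theorem}\label{t3}
Let $K\ge3$, $\alpha>0$ and $0\le\beta<\infty$. As $N\to\infty$, both
\[
\sup_{n\ge1}\left|\frac{\E[\log Z_\beta(\Phi_N^{(n)})\mid\Phi_N]}{nN}-\frac{\log Z_\beta(\Phi_N)}N\right|
\quad\text{and}\quad
\sup_{n\ge1}\left|\frac{\E[\viol(\Phi_N^{(n)})\mid\Phi_N]}{nN}-e(\alpha)\right|
\]
tend to zero in probability. If $\alpha<\alpha_c$, with high probability all lifts of $\Phi_N$ are satisfiable. If $\alpha>\alpha_c$, there is $c>0$ such that with high probability
\[
\Prob\bigl(\viol(\Phi_N^{(n)})\le\tfrac12e(\alpha)\,nN\ \big|\ \Phi_N\bigr)\le e^{-cnN}\qquad\text{for all }n\ge1.
\]
\end{theorem}

Any fixed instance $G$ can itself be taken as a cell, with one colour for each edge. The random instances for that cell are the random lifts of $G$, so Theorem \ref{t1} shows that $\phi_\infty(G)=\lim_n\phi_n(G)$ always exists. The free energies of Parisi's three objects are then $\phi_1(G)$, $\phi_\infty(G)$ and $\phi_*$, and for random $G$ they agree asymptotically.

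For a factor graph model, $\limsup_n\phi_n^{\rm ann}(G)$ is the global maximum of the Bethe free energy of $G$ \cite{Von}. Part (c) of Theorem \ref{t2} therefore says that on a random instance no family of beliefs, however well adapted to the instance, does better than the best invariant law on the random tree.

\section{Two inequalities on the infinite tree}

\subsection{The entropy given the past}

Give the root height $0$. Along each edge, going away from the root, let the height change by $u'-u$, where all the variables $u,u'$ are independent and uniform on $[0,1]$. Let $D_R$ be the set of cells of negative height within distance $R$, and let $S^R$ be the shape to depth $R$. Define
\[
h_R=H(\sigma_o\mid S^R,D_R,\sigma_{D_R}),\qquad h(\mu)=\lim_{R\to\infty}h_R(\mu).
\]
The quantity $h_R$ is non-increasing in $R$, and it is a continuous function of the law of $s^R$.

\begin{proposition}\label{p1}
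Let $s^R$ be a star of depth $R$ and let $s'$ be any star. For every balanced joint law,
\[
F(s^R,s')\le F(s')+h_R.
\]
\end{proposition}

\begin{proposition}\label{p2}
If $\mu\in\cM$ and $\kappa(\mu)<\infty$, then $h(\mu)\le f(\mu)+\kappa(\mu)$.
\end{proposition}

Together they say that adding an admissible labelling to any other structure raises the annealed entropy by at most $f(\mu)$.

\begin{proof}[Proof of Proposition \ref{p1}]
We count on a spatially coupled instance. Let $z=(\ell,u_1,\dots,u_d)$ be uniform on $\mathbb Z_M\times\{0,\dots,w-1\}^d$ and independent of $(s^R,s')$. We regard $z$ as a star whose type at port $i$ is $\ell+u_i$, and we call $\ell$ the position. This type is uniform at every port, so $F(s,z)=F(s)+F(z)$ for any $s$ independent of $z$.

We may assume that the law is rational. Choose uniformly an instance with $N$ cells together with a consistent labelling that has the law of $(s^R,s',z)$. Given $G$, the labelling $s^R$ is determined by $\sigma$. By (\ref{first}), the entropies of the whole labellings satisfy
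\[
H(\sigma\mid G,s',z)=H(G,s^R,s',z)-H(G,s',z)\ge N\,[F(s^R,s')-F(s')]-O(\log N).
\]
Now reveal the labels $\sigma_v$ in increasing order of $\ell_v\in\{0,\dots,M-1\}$. By the chain rule, the left side is at most $N$ times the entropy of the label of one cell given the following data on its tree of depth $R$: the shape, the set of cells of smaller position, and the labels of those cells.

Given the labelling, the ports of each colour and type are matched uniformly. As $N\to\infty$ the neighbourhood of a cell therefore converges to a branching process. In it the position of the root and all the offsets $u_i$ are uniform, independent of each other, and independent of the shape and of $\sigma$. Along an edge the position changes by the difference of two offsets. Reduction modulo $M$ affects the order only with probability $O(Rw/M)$. Letting $M\to\infty$ and then $w\to\infty$, the set of cells of smaller position converges in law to $D_R$, and the conditional entropy converges to $h_R$.
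\end{proof}

The rest of this section proves Proposition \ref{p2}. We fix $\mu$ with $\kappa(\mu)<\infty$, so that $f=f(\mu)$ is finite. We shall build a rule of complexity at most $f-h+\eps$ from the labels in the remote past.

\subsection{The cavity equations for channels}

A \emph{channel} $\pi$ is a randomized observation of a branch, whose output includes the class of the branch. Its uses on different branches are randomized independently. We write $\pi\le\rho$ if $\pi$ can be simulated from the output of $\rho$, and we identify equivalent channels. A mixture of channels always reports which component was used. The channel $0$ reports only the class, and $t\pi$ is the mixture of $\pi$ and $0$ with weights $t$ and $1-t$. On a branch $(j,\sigma,(x_l)_{l\ne j})$, the channel $T\pi$ reports $j$ and all the $\pi(x_l)$. The channel $T^+\pi$ reports $\sigma$ as well.

Let $\nu_i$ be the law of $x_J$ given that $J$ is in the class of $i$. With $D$ the relative entropy, define
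\begin{align*}
\cE(\pi,\rho)&=I\bigl(\pi(x_J);\rho(\bar x_J)\mid\text{class of }J\bigr),\\
\cV(\pi_1,\dots,\pi_d)&=D\Bigl(\text{law of }(\pi_i(x_i))_{i\le d}\ \Big\|\ \bigotimes\nolimits_i\pi_i\nu_i\Bigr).
\end{align*}
Let $\cV^+$ be $\cV$ plus the mutual information between $\sigma_o$ and the $d$ outputs, and write $\cV(\pi)=\cV(\pi,\dots,\pi)$. For $0<t\le1$ put
\[
\cB_t(\pi)=\cV(\pi)-\frac rt\,\cE(\pi,\pi),\qquad
\cB_t^+(\pi)=\cV^+(\pi)-\frac rt\,\cE(\pi,\pi).
\]
For a Markov law $\mu$, the equation $\pi=T\pi$ is the survey equation with Parisi parameter one, and $-\cB_1$ is its complexity \cite{MM}.

Whenever they are finite, these functionals have three properties. First, they are linear under mixtures in each argument, and $\cE$ is symmetric by invariance. Second, the chain rule for relative entropy gives
\begin{equation}\label{chain}
\sum_{i=1}^d\bigl[\cV(\pi,\dots,\rho,\dots,\pi)-\cV(\pi,\dots,0,\dots,\pi)\bigr]=d\,\cE(\rho,T\pi),
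\end{equation}
where $\rho$ and $0$ occupy place $i$. The same holds for $\cV^+$ and $T^+$. Third, if $\pi_0\le\pi_1$ and $\rho_0\le\rho_1$, then, expanding by bilinearity,
\begin{equation}\label{mixed}
\cE(\pi_1-\pi_0,\rho_1-\rho_0)=I\bigl(\pi_1(x_J);\rho_1(\bar x_J)\mid\pi_0(x_J),\rho_0(\bar x_J)\bigr)\ge0.
\end{equation}
Here the weaker outputs are simulated from the stronger ones.

\begin{lemma}\label{ascent}
Assume that the informations involved are finite.
\begin{enumerate}
\item[(a)] If $\pi\le\rho\le tT^+\pi$, then $\cB_t^+(\rho)\ge\cB_t^+(\pi)$.
\item[(b)] If $tT\pi\le\pi$, then $\cB_t(tT\pi)\ge\cB_t(\pi)$.
\item[(c)] If $tT\pi\le\pi$ and $\rho\le\pi$, then $\cB_t(\rho)\ge\cB_t(\pi)-\frac rt\,\cE(\pi-\rho,\pi-\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_\theta=(1-\theta)\pi+\theta\rho$. By (\ref{chain}),
\[
\partial_\theta\cB_t(\pi_\theta)=\frac dt\,\cE(\rho-\pi,\;tT\pi_\theta-\pi_\theta),
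\]
and similarly for $\cB_t^+$. In (a) we have $tT^+\pi_\theta\ge\rho\ge\pi_\theta$. In (b), with $\rho=tT\pi$, we have $tT\pi_\theta\le\rho\le\pi_\theta$. In both cases the derivative is non-negative by (\ref{mixed}). In (c) we have $tT\pi_\theta\le\pi$, so the derivative is at least
\[
-\frac dt\,\cE(\pi-\rho,\pi-\pi_\theta)=-\frac dt\,\theta\,\cE(\pi-\rho,\pi-\rho).
\]
Integrating over $\theta\in[0,1]$ gives (c).
\end{proof}

Two complete branches may share infinite information. A small amount of percolation prevents this. Let $C_0=0$ and $C_{R+1}=tT^+C_R$. Thus $C_R$ reports the ports and labels in the first $R$ generations of a percolation cluster. Let $C$ report the whole cluster.

\begin{lemma}\label{finite}
For $t<1$, both $\cE(C,C)$ and $\cV^+(C)$ are finite. Moreover
\[
\liminf_{t\uparrow1}\cB_t^+(C)\ge H(\sigma_o)-f.
\]
\end{lemma}

\begin{proof}
Let $X_k$ be the channel that reports $x^k$. Writing out the entropies gives $\cB_1^+(X_R)=H(\sigma_o)-F_R$. The channels $\rho_k=(C_R,X_k)$ satisfy $\rho_k\le\rho_{k+1}\le T^+\rho_k$, with $\rho_0=C_R$ and $\rho_R=X_R$. By Lemma \ref{ascent}(a), $\cB_1^+(C_R)\le H(\sigma_o)-f$. By the same lemma, $\cB_t^+(C_R)$ is non-decreasing in $R$, starting from $0$. Hence
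\[
r\,(t^{-1}-1)\,\cE(C_R,C_R)=\cB_1^+(C_R)-\cB_t^+(C_R)\le H(\sigma_o)-f,
\]
and letting $R\to\infty$ bounds $\cE(C,C)$. Expand $\cV^+(C)$ by the chain rule, and then condition each term on all the other outputs. By convexity this gives $\cV^+(C)\le d\,\cE(C,T^+C)=\frac dt\cE(C,C)$. Finally $\cB_t^+(C)\ge\cB_t^+(C_R)$, and for fixed $R$ the right side tends to $H(\sigma_o)-F_R$ as $t\uparrow1$.
\end{proof}

From now on $t<1$ is fixed. For channels at most $C$, all the quantities above are finite.

\subsection{The remote past}

We now make the randomization explicit. Each sub-branch of a branch, including the branch itself, receives an independent noise $(c,u,u',\xi)$. The coin $c$ is \emph{open} with probability $t$, and $u,u',\xi$ are independent and uniform on $[0,1]$. Sub-branches are addressed by words in $\{1,\dots,d-1\}$, so the noise is independent of the branch. A sub-branch is \emph{visible} if all the sub-branches that strictly contain it are open. The cluster consists of the roots of the visible open sub-branches.

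We identify $C$ with the $\sigma$-algebra generated by the class, all the noise, and the ports and labels of the cluster. A \emph{field} is a sub-$\sigma$-algebra of $C$ that contains the class and all the noise. Fields are channels. If $\cG$ is a field, then so is $tT\cG$: when the top coin is open, it reports the port and the field $\cG$ of each child.

The functionals $\cE$, $\cV$ and $\cV^+$ are continuous along monotone sequences of fields. Indeed, the relevant densities are conditional expectations, under a product measure, of a density of finite entropy, so martingale convergence applies.

Give the root of the branch height $0$. Give the root of any other sub-branch the height of its parent plus $u'-u$, using the noise of that sub-branch. Let $P_a$ be the field that reports the ports of the cluster, and the labels of its cells of height less than $a$. The \emph{remote past} is $\Pi=\bigcap_aP_a$. Heights change by at most one along an edge, so $tTP_{a-1}\subset P_a$ and therefore
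\[
tT\Pi\subset\Pi.
\]

\begin{lemma}\label{shift}
$\cB_t(\Pi)\ge\cB_t^+(C)-H(\sigma_o)+h(\mu)$.
\end{lemma}

\begin{proof}
Consider the mixtures
\[
Q_a=\int_a^{a+1}P_b\,db,\qquad Y_a=\int_{a-1}^aQ_b\,db.
\]
The channel $Y_a$ reports the labels below height $a$ when heights are measured from the parent of the branch. Hence $P_a=tTY_a$ for $a\le0$, and $P_a=tT^+Y_a$ for $a>0$. Let $v(a)$ be $\cV(Y_a)$ for $a\le0$ and $\cV^+(Y_a)$ for $a>0$.

By multilinearity, $v(a)$ and $\cE(Q_a,Q_a)$ are integrals of bounded functions over moving cubes, so they are Lipschitz on each half-line. By (\ref{chain}), for almost every $a$,
\[
v'(a)=\frac dt\,\cE(Q_a-Q_{a-1},P_a),\qquad
\partial_a\cE(Q_a,Q_a)=2\,\cE(P_{a+1}-P_a,Q_a).
\]
Since $d=2r$, it follows that
\[
v(a)+\frac rt\,\cE(Q_a,Q_a)-\frac dt\int_{a-1}^a\cE(Q_b,P_{b+1})\,db
\]
is constant on each half-line. Its limit at $-\infty$ is $\cB_t(\Pi)$, and its limit at $+\infty$ is $\cB_t^+(C)$. The difference is the jump of $v$ at zero:
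\[
\cB_t^+(C)-\cB_t(\Pi)=I\bigl(\sigma_o;Y_0(x_1),\dots,Y_0(x_d)\bigr).
\]
These outputs can be simulated from the shape, the heights, and the labels of negative height. So the right side is at most $H(\sigma_o)-h(\mu)$.
\end{proof}

\subsection{From the remote past to a finite rule}

The field $\Pi$ need not be generated by messages with finitely many values. We round it repeatedly until the rounded messages nearly reproduce themselves. The point is that the total cost of all the roundings stays small.

\begin{lemma}\label{rule}
$\kappa(\mu)\ge\cB_t(\Pi)$.
\end{lemma}

\begin{proof}
\emph{Rounding.} Fix $\eps\in(0,1/2)$. Let $W$ be the output of $C_R$, with $R$ so large that $\cE(C,C)-\cE(W,W)\le\eps$. It takes finitely many values. For a field $\cG$, let $m(\cG)$ be the vector of conditional probabilities of $W$ given $\cG$. Fix $\delta>0$, put $\cG_0=\Pi$, and define for $k\ge0$
\[
\eta_k=\lfloor m(\cG_k)/\delta+\xi\rfloor,\qquad
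\cH_k=\bigvee_{j\ge0}(tT)^j\,(\text{field generated by }\eta_k),\qquad
\cG_{k+1}=tT\cH_k.
\]
Here $\xi$ belongs to the top noise, and the rounding is coordinatewise. By induction each of these fields contains its image under $tT$, and
\[
\cG_0\supset\cH_0\supset\cG_1\supset\cH_1\supset\cdots.
\]
Put $I_k=\cE(\cG_k-\cH_k,\cG_k-\cH_k)$. By parts (b) and (c) of Lemma \ref{ascent},
\begin{equation}\label{loss}
\cB_t(\cH_k)\ge\cB_t(\Pi)-\frac rt\sum_{j\le k}I_j.
\end{equation}
Let $\Delta_k=m(\cG_k)-m(\cH_k)$. Each of its coordinates has absolute value at most $\delta$, because $\eta_k$ and $\xi$ are $\cH_k$-measurable. By orthogonality of martingale increments, $\sum_k\E|\Delta_k|^2\le1$ for each class of branches.

\emph{The total cost.} We work conditionally on the colour of an edge, and average over the colour. Let $\mathsf P$ be the joint law of the fields $C$ of the left and right branches, and let $\chi$ be its density with respect to the product of its marginals. Define $\mathsf P^0$ by the density
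\[
\chi^0=(1-\eps)\,\E_{\rm prod}[\chi\mid W,W']+\eps,
\]
where a prime refers to the right branch. Then $\chi^0$ is a finite matrix with positive entries, and $D(\mathsf P\|\mathsf P^0)\le\eps-\log(1-\eps)\le3\eps$.

Let $\mathsf P_k$ and $\mathsf P_k^0$ be the conditional laws of $(\cG_k,\cG_k')$ given $(\cH_k,\cH_k')$ under these two measures. Let $\mathsf R_k$ be the product of the marginals of $\mathsf P_k^0$, and put $\rho_k=d\mathsf P_k^0/d\mathsf R_k$. Mutual information is the least relative entropy with respect to a product law, so by (\ref{mixed})
\begin{equation}\label{Ik}
I_k\le\E\,D(\mathsf P_k\|\mathsf R_k)\le2\,\E\,D(\mathsf P_k\|\mathsf P_k^0)+\E\int(\rho_k-1)^2\,d\mathsf R_k.
\end{equation}
The outer expectations are under $\mathsf P$. The second step uses the variational inequality
\[
\int\log\rho_k\,d\mathsf P_k\le D(\mathsf P_k\|\mathsf P_k^0)+\log\int\rho_k\,d\mathsf P_k^0.
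\]
The fields are nested, so the chain rule gives $\sum_k\E\,D(\mathsf P_k\|\mathsf P_k^0)\le3\eps$.

For the last term of (\ref{Ik}), write $m_0=m(\cH_k)$, $m_1=m(\cG_k)$ and $\chi_{ab}=m_a^{\top}\chi^0m_b'$. With respect to the conditional product measure, $\mathsf P_k^0$ has density $\chi_{11}/\chi_{00}$ and $\mathsf R_k$ has density $\chi_{10}\chi_{01}/\chi_{00}^2$. Thus
\[
\rho_k-1=\frac{\chi_{00}\,(\Delta_k^\top\chi^0\Delta_k')-(\Delta_k^\top\chi^0m_0')(m_0^\top\chi^0\Delta_k')}{\chi_{10}\,\chi_{01}}.
\]
All the $\chi_{ab}$ lie between $\eps$ and $\max\chi^0$. So the integral in (\ref{Ik}) is at most $c_\eps\delta^2\,\E[\,|\Delta_k|^2\mid\cH_k]$, where $c_\eps$ does not depend on $k$ or $\delta$. This bound involves only the left branch, and its expectations sum to at most $c_\eps\delta^2$. Choosing $\delta$ small, we obtain $\sum_kI_k\le7\eps$.

\emph{The rounded messages reproduce themselves.} The reverse martingale $m(\cG_k)$ converges in $L^1$. For $k\ge1$ it does not depend on the top variable $\xi$, because $\cG_k=tT\cH_{k-1}$. Therefore
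\[
\Prob(\eta_k\ne\eta_{k+1})\le\delta^{-1}\,\E\|m(\cG_k)-m(\cG_{k+1})\|_1\longrightarrow0.
\]
The $\eta_k$ take values in a fixed finite set. So by Fano's inequality we can fix $k$ with $H(\eta_k\mid tT\cH_k)\le\eps$.

\emph{The rule.} The field $\cH_k$ is generated by the following list: the class, the noise, the ports of the cluster, and the value of $\eta_k$ on each visible sub-branch. The field $tT\cH_k$ is generated by the same list without the top value of $\eta_k$. Let $y$ and $y^-$ record these two lists for the first $\ell$ generations, with $u,u',\xi$ rounded to $\ell$ digits. They take finitely many values. As $\ell\to\infty$,
\[
\cB_t(y)\to\cB_t(\cH_k),\qquad H(\eta_k\mid y^-)\to H(\eta_k\mid tT\cH_k).
\]

In the full tree, let $\omega_v$ hold the top noises of the $d$ branches rooted at $v$. Give each edge the type $(y(\text{left branch}),y(\text{right branch}))$. By the definitions of $\cV$ and $\cE$,
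\[
H\bigl(y(x_1),\dots,y(x_d)\bigr)-rH(\tau)=-\cV(y)+r\,\cE(y,y)\le-\cB_t(y).
\]
Each $y^-(\bar x_i)$ is determined by $\omega_o$ and the $y(x_l)$. Hence the complexity of this assignment of types is at most $-\cB_t(y)+d\,H(\eta_k\mid y^-)$.

The assignment is measurable and takes finitely many values. So it is a limit in probability of functions of finitely many generations and finitely many digits of the noise, that is, of rules. Their complexities converge, again by Fano's inequality. With (\ref{loss}) we get $\kappa(\mu)\ge\cB_t(\Pi)-7r\eps/t-d\eps$, and $\eps$ was arbitrary.
\end{proof}

Lemmas \ref{shift} and \ref{rule} give $\kappa(\mu)\ge\cB_t^+(C)-H(\sigma_o)+h(\mu)$. Letting $t\uparrow1$ and using Lemma \ref{finite} proves Proposition \ref{p2}. \qed

\section{From the tree to the instances}

\subsection{Preliminaries}

By uniform approximation we may assume that $\Psi$ is a Lipschitz function of the law of $s^{R_0}$, for some $R_0$. Exchanging the ends of two edges then changes $\log Z$ by $O(1)$. Azuma's inequality, with the edges exposed one at a time as in \cite{Wor}, gives two bounds on the probability that $\log Z(G_N^{(n)})/(nN)$ deviates from its mean by $\eps$:
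\begin{equation}\label{conc}
2e^{-c\eps^2N}\ \text{ (instance and lift random)},\qquad
2e^{-c\eps^2nN}\ \text{ (instance fixed)}.
\end{equation}

For a deterministic sequence of instances $G'_N$, define
\[
\ent(\mu)=\inf_{U}\ \limsup_{N}\ \frac1{|G'_N|}\log\#\{\sigma:\ L(G'_N,\sigma)\in U\},
\]
where $U$ runs over the neighbourhoods of $\mu$. This is either $-\infty$ or non-negative. By compactness,
\begin{equation}\label{laplace}
\limsup_N\frac{\log Z(G_N')}{|G_N'|}\le\sup_\mu\,[\ent(\mu)+\Psi(\mu)].
\end{equation}

\begin{lemma}\label{noise}
Let $g$ be a rule whose noise takes $m$ values. Let $\zeta$ be the law of the tree relabelled by $z=(\omega,\tau_1,\dots,\tau_d)$, when the original labels have law $\mu$. Then
\[
f(\zeta)\le\log m+\Sigma(g,\mu),\qquad \kappa(\zeta)\le\kappa(\mu)\le\log|A|-f(\mu).
\]
If $G'_N$ converges locally to the random tree and $\ent(\mu)\ge0$, then $\mu\in\cM_0$ and $\ent(\zeta)\ge\log m$.
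\end{lemma}

\begin{proof}
As a star, $z$ has $F(z)=\log m+\Sigma(g,\mu)$, and $F_1(\zeta)\le F(z)$ by Lemma \ref{mono}. A rule for $\zeta$ with noise $\omega'$ is a rule for $\mu$ with noise $(\omega,\omega')$, and the extra conditioning can only lower its complexity. So $\kappa(\zeta)\le\kappa(\mu)$.

For large $R$, $z$ is a function of the star of depth $R$ of the labels $(\sigma,\omega)$. That star has annealed entropy $F_R(\mu)+\log m$. Lemma \ref{mono} with $a=|A|$ gives $F_R(\mu)\le\Sigma(g,\mu)+\log|A|$, which is the bound on $\kappa(\mu)$.

For the last claim, take labellings with $L(G'_N,\sigma_N)\to\mu$ along a subsequence; then $\mu\in\cM_0$. Add independent noise. There are few short cycles, so by Chebyshev's inequality the resulting labelling $z$ has $L(G'_N,z)\to\zeta$ in probability. Different noises give different labellings $z$.
\end{proof}

For the lower bounds we condition on the shape. For $\mu\in\cM_0$, put
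\[
F_R(\mu\mid S)=H(s^R\mid S)-rH(\tau^R\mid S),
\]
where in the second term $S$ is the infinite shape seen from the edge. The branches of the random tree are independent, so the shape $S^k$, viewed as a star, has $F(S^k)=0$. For $k>R$, Lemma \ref{mono} gives $F(s^R,S^k)\ge F_k(\mu)$. By martingale convergence,
\begin{equation}\label{shape}
F_R(\mu\mid S)=\lim_{k\to\infty}\,[F(s^R,S^k)-F(S^k)]\ge f(\mu).
\end{equation}

\subsection{Lifts of fixed degree}\label{sfixed}

Let $G_N$ be random, let $n\ge1$ be fixed, and put $G'_N=G_N^{(n)}$. Given a consistent labelling of $G'_N$ by stars, read the $n$ stars above a uniform cell of $G_N$ in a uniform order. The resulting \emph{tuple law} $p$ is balanced and symmetric under permutations. We claim that
\begin{equation}\label{twist}
\E\,\#\{\text{consistent labellings with tuple law }p\}=e^{NF(p)+O(\log N)},
\end{equation}
whenever $Np$ gives integer mass to each orbit of tuples.

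To see this, choose for each cell an orbit and then a tuple in that orbit. This gives $e^{NH(p)+O(\log N)}$ labellings. For consistency, each edge of $G_N$ must join tuples of types that lie in the same orbit $O$, and then its permutation is suitable with probability $1/|O|$. The entropy of a symmetric law is the entropy of its orbit plus $\E\log|O|$. So the probability of consistency is $e^{-rNH(\tau)+O(\log N)}$, which proves (\ref{twist}).

\emph{Upper bound.} Use stars of depth $R$. Each marginal of $p$ is the law of $s^R$ under $L(G_N',\sigma)$. Applying Proposition \ref{p1} $n-1$ times gives $F(p)\le F_R+(n-1)h_R$. There are polynomially many tuple laws. By Markov's inequality and the Borel--Cantelli lemma, almost surely, for all alphabets and all $\mu$,
\begin{equation}\label{fixedup}
n\,\ent(\mu)\le f(\mu)+(n-1)\,h(\mu).
\end{equation}

Suppose that $\ent(\mu)\ge0$. Then $f(\mu)$ is finite, so $\kappa(\mu)$ is finite by Lemma \ref{noise}. Choose a rule with $\Sigma(g,\mu)\le-\kappa(\mu)+\eps$. By Lemma \ref{noise} and Proposition \ref{p2},
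\[
f(\zeta)\le\log m-\kappa(\mu)+\eps,\qquad h(\zeta)\le f(\zeta)+\kappa(\zeta)\le\log m+\eps.
\]
Apply (\ref{fixedup}) to $\zeta$, which has $\ent(\zeta)\ge\log m$. This gives $\kappa(\mu)\le n\eps$, so $\mu$ is admissible. For $n=1$ we have proved that $G_N$ is almost surely ordinary.

For any $n$, Proposition \ref{p2} now gives $h(\mu)\le f(\mu)$, so $\ent(\mu)\le f(\mu)$ by (\ref{fixedup}). By (\ref{laplace}), almost surely $\limsup\log Z(G_N')/(nN)\le\phi_*$.

\emph{Lower bound.} Let $\mu\in\cM_0$ be admissible. By Proposition \ref{p2} we can choose $R\ge R_0$ with $h_R(\mu)\le f(\mu)+\eps$. Take $n$ labellings of law $\mu$ that are independent given the infinite shape. Their joint law is invariant, so the tuple $\mathbf s$ of their stars of depth $R$ has a balanced symmetric law. By Lemma \ref{mono} and (\ref{shape}),
\[
F(\mathbf s)\ge\lim_{k\to\infty}\,[F(\mathbf s,S^k)-F(S^k)]=nF_R(\mu\mid S)\ge nf(\mu).
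\]

Choose a rational balanced symmetric law $p$ close to that of $\mathbf s$. Let $X$ count the labellings with tuple law $p$, for $N$ a multiple of its denominator. A pair of such labellings has a tuple law made of $2n$ stars of depth $R$. By Proposition \ref{p1}, starting from the trivial star, the annealed entropy of this law is at most $2nh_R$. If $p$ is close enough, (\ref{twist}) gives, for large $N$,
\[
\E X\ge e^{nN(f(\mu)-\eps)},\qquad \E X^2\le e^{2nN(f(\mu)+2\eps)}.
\]
By the Paley--Zygmund inequality, $X\ge\E X/2$ with probability at least $\frac14e^{-6\eps nN}$. Comparing with (\ref{conc}), we find that the mean of $\log Z(G'_N)/(nN)$ is at least $f(\mu)+\Psi(\mu)-O(\sqrt{n\eps})$.

The restriction on $N$ is harmless, because adding a bounded number of cells changes $\E\log Z$ by $O(n)$. So the mean tends to $\phi_*$. The free energy is bounded, so (\ref{conc}) and Markov's inequality also give $\phi_n(G_N)\to\phi_*$ almost surely, for each fixed $n$.

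\subsection{Lifts of large degree}

Now let $G_N$ be deterministic and tree-like, and let $n=n_N\to\infty$. Fix a set of stars. A family of \emph{beliefs} $\mathbf p=(p_v)$ gives each cell of $G_N$ a law on stars, in such a way that the two ends of each edge $e$ induce the same law $q_e$ on types. Its average $\bar p$ is balanced. Its Bethe entropy is
\[
F_{G_N}(\mathbf p)=\frac1N\Bigl(\sum_vH(p_v)-\sum_eH(q_e)\Bigr).
\]
A consistent labelling of the lift defines beliefs through its empirical laws on the fibres. At most $(n+1)^{O(N)}$ families arise in this way. Counting each fibre and each permutation as in (\ref{first}), we get the formula of \cite{Von}:
\begin{equation}\label{bethe}
\E\,\#\{\text{consistent labellings with beliefs }\mathbf p\}=e^{nNF_{G_N}(\mathbf p)+O(N\log(n+1))}.
\end{equation}

\emph{Upper bound.} The next lemma shows that adapting the beliefs to the instance gains nothing.

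\begin{lemma}\label{nogain}
If $G_N$ is ordinary, then for every fixed set of stars
\[
\limsup_{N\to\infty}\ \sup_{\mathbf p}\ [F_{G_N}(\mathbf p)-F(\bar p)]\le0.
\]
\end{lemma}

\begin{proof}
Take any sequence of beliefs. Partition the simplex of laws on stars into finitely many pieces of small diameter, and let $\sigma_v$ be the piece that contains $p_v$. Every subsequence has a further subsequence along which $L(G_N,\sigma)$ converges. The limit $\nu$ is admissible.

Choose $v$ uniformly. Let $s^R$ be the star of $\sigma$ at $v$, and draw $s'$ from $p_v$. The joint law is balanced. We have $H(s'\mid s^R)\ge H(s'\mid v)$. Also, the type $\tau^R$ of an edge $e$ determines $q_e$ up to the diameter of a piece. So if the pieces are small enough, then for all $R$ and $N$
\[
F_{G_N}(\mathbf p)-\eps\le F(s^R,s')-F(s^R)\le F(\bar p)+h_R-F_R.
\]
The second step is Proposition \ref{p1}, and $h_R$ and $F_R$ are evaluated at $L(G_N,\sigma)$. Let $N\to\infty$ and then $R\to\infty$. The difference $h_R-F_R$ tends to $h(\nu)-f(\nu)$, which is at most zero by Proposition \ref{p2}.
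\end{proof}

Let $G_N$ be ordinary. By (\ref{bethe}) and Lemma \ref{nogain}, for each alphabet, each $R$ and each open $U\subset\cM$,
\[
\E\,\#\{\sigma:\ L(G_N^{(n)},\sigma)\in U\}\le\exp\bigl(nN\,[\sup\nolimits_UF_R+o(1)]\bigr).
\]
Only laws near $\cM_0$ can occur, so compactness gives $\limsup\phi_n^{\rm ann}(G_N)\le\phi_B$. Taking $U$ in a countable base, we also see that the sequence $G_N^{(n)}$ almost surely satisfies $\ent\le f$ for all alphabets. If $\ent(\mu)\ge0$, then for every rule Lemma \ref{noise} gives
\[
\log m\le\ent(\zeta)\le f(\zeta)\le\log m+\Sigma(g,\mu).
\]
So $\mu$ is admissible, and (\ref{laplace}) gives $\limsup\phi_n(G_N)\le\phi_*$.

\emph{Lower bound.} Here $G_N$ need not be ordinary. Fix $\mu\in\cM_0$, $R\ge R_0$ and $\delta>0$. Let $X$ count the labellings of $G_N^{(n)}$ whose law of $s^R$ is within $\delta$ of that of $\mu$. We claim that
\begin{equation}\label{annlow}
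\liminf_N\frac{\log\E X}{nN}\ge f(\mu).
\end{equation}

For $k>R$, let $p_v$ be the law of $s^R$ under $\mu$, given that $S^k$ is the shape seen from $v$. The average of the $p_v$ tends to the law of $s^R$, and their average entropy tends to $H(s^R\mid S^k)$. The two laws induced on an edge need not agree. However, as $k\to\infty$ both converge in $L^1$ to the law of $\tau^R$ given $S$. In the next paragraph $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$.

Put stars on the fibre of each $v$, with frequencies within $1/n$ of $p_v$. There are $e^{nN[H(s^R\mid S)+o(1)]}$ ways to do this. For an edge, let $n_\tau$ be the smaller of the numbers of ports of type $\tau$ at its two ends. Its permutation matches $n_\tau$ pairs of each type $\tau$ with probability at least
\[
\frac{(n-\sum_\tau n_\tau)!\ \prod_\tau n_\tau!}{n!}.
\]
The product of these numbers over the edges is $e^{-rnN[H(\tau^R\mid S)+o(1)]}$. On this event all but $o(nN)$ edges are consistent. Let $\sigma$ be the labelling by the root letters of the stars. The true stars of $\sigma$ differ from the assigned ones only within distance $R$ of an inconsistent edge. Hence $\sigma$ is counted by $X$, and it arises from at most $e^{o(nN)}$ assignments. With (\ref{shape}), this proves (\ref{annlow}).

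It follows that $\liminf\phi_n^{\rm ann}(G_N)\ge\phi_B$, which completes part (c) of Theorem \ref{t2}.

Now let $\mu$ be admissible. Choose $R$ and $\delta$ so that $h_R\le f(\mu)+\eps$ and $\Psi\ge\Psi(\mu)-\eps$ for all the labellings counted by $X$. A pair of them defines beliefs $\mathbf p$ on pairs of stars $(s,\tilde s)$. Regard the name $v$ of a cell of $G_N$ as a star, whose types are the names of its edges. Applying Proposition \ref{p1} twice,
\[
F_{G_N}(\mathbf p)=F(s,\tilde s,v)-F(v)\le2f(\mu)+2\eps.
\]
By (\ref{bethe}), $\E X^2\le e^{nN[2f(\mu)+2\eps+o(1)]}$. With (\ref{annlow}), the Paley--Zygmund inequality and the second bound in (\ref{conc}) give
\[
\liminf\phi_n(G_N)\ge f(\mu)+\Psi(\mu)-O(\sqrt\eps).
\]
This proves part (a), and the ``if'' direction of part (b).

For the converse, let $\mu$ be a limit point of $L(G_N,\sigma_N)$, and take $\Psi=-\beta\,\mathrm{dist}(\cdot,\mu)$. The labelling $\sigma_N$ lifts to one with the same law, so $\limsup\phi_n(G_N)\ge0$. Hence $\phi_*\ge0$, and some admissible law lies within $\beta^{-1}\log|A|$ of $\mu$. Since $\beta$ is arbitrary and the admissible laws form a closed set, $\mu$ is admissible. Theorem \ref{t2} is proved. \qed

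\begin{proof}[Proof of Theorem \ref{t1}]
By section \ref{sfixed}, almost surely $G_N$ is ordinary and $\phi_n(G_N)\to\phi_*$ for every fixed $n$. Fix such a realization. Suppose that $|\phi_{n_N}(G_N)-\phi_*|\ge\eps$ along a subsequence. Along a further subsequence, $n_N$ is constant or tends to infinity. The first case is excluded by the choice of the realization, and the second by Theorem \ref{t2}(b).
\end{proof}

\subsection{Back to K-sat}\label{sksat}

\begin{proof}[Proof of Theorem \ref{t3}]
The Poisson degrees have to be truncated. Fix $\delta>0$. Choose a one-colour cell made of $m$ variables with prescribed degrees, and of clauses that use all $2^K$ sign patterns equally often. We require the frequencies $\rho_k$ of the degrees to satisfy
\[
\sum_k(1+k)\,\Bigl|\rho_k-e^{-K\alpha}\frac{(K\alpha)^k}{k!}\Bigr|\le\delta.
\]
Take $A=\{0,1\}^m$. The number of violated clauses in a cell is a function of its star of depth one. So $Z_\beta$ is a model in our sense, and lifts of the instance are lifts of the formula.

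Compare $\Phi_N$ with the random instance on $\lfloor N/m\rfloor$ cells. With high probability their variables can be paired by degree, and their clauses by sign pattern, with $O(\delta N)$ exceptions that carry $O(\delta N)$ ports in all. Given the degrees and the signs, both wirings are uniform bijections. Deleting a left port and a right port, and joining their former partners, keeps a bijection uniform and changes at most two edges. So the wirings can be coupled to agree on all but $O(\delta N)$ edges.

Use the same permutations on the common edges. Then, for every $n$, the values of $\log Z_\beta$ on the two lifts differ by $O((1+\beta)\delta nN)$. Applying Theorem \ref{t1} and letting $\delta\to0$ gives the first limit. The second follows by letting $\beta\to\infty$, because $\viol$ and $-\beta^{-1}\log Z_\beta$ differ by at most $\beta^{-1}\log2$ per variable.

If $\alpha<\alpha_c$, a solution of $\Phi_N$ exists with high probability, and it lifts. If $\alpha>\alpha_c$, then $e(\alpha)>0$. With high probability the conditional mean of $\viol(\Phi_N^{(n)})$ is at least $\frac34e(\alpha)nN$ for all $n$. A transposition in one permutation changes $\viol$ by at most two, so Azuma's inequality gives the stated bound.
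\end{proof}

\section{Conclusions}

We have shown that a large random instance, its infinite tree closed by random lifts, and the infinite random tree have the same free energy. For K-sat the instance and its lifts also have the same ground state energy and the same threshold. The reason is that no local rule has negative complexity on a random instance. By Propositions \ref{p1} and \ref{p2}, this prevents a lift from gaining entropy through beliefs adapted to the instance. Among all tree-like sequences, the random one minimizes the free energy of large lifts.

The argument does not use the stability of any solution of the survey equations. For the same reason it says nothing about the convergence of their iteration, which is the subject of the three conjectures of \cite{Par}. It gives no rate of convergence in $N$, and we do not evaluate the variational formula for $\phi_*$. It would be interesting to know whether $\phi_\infty(G_N)-\phi_1(G_N)\to0$ for every tree-like sequence of instances.

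\end{document}
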